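\documentclass[runningheads]{llncs}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\texorpdfstring{Attack vs. Assertion\\\sf\large A Short Proof of the Wang--Fujieda Duality Theorem}{Attack vs. Assertion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attack vs. Assertion}
\institute{}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Wang and Fujieda's duality theorem on knowledge and argumentation. The theorem says that passing from an epistemic Kripke model to its generated argument model and back preserves, at the current world, every formula whose modalities act only on literals. We keep exactly the two original assumptions: the argument model is nontrivial, and all atomic propositions hold at the current world. We first identify the preorder of attack strength with reverse inclusion between sets of asserted literals. It follows that every filter satisfies the literals asserted by its members. This one fact replaces the separate computations that the original proof makes for maximality, for atoms, and for each sign of a literal under a modality.

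\keywords{epistemic logic \and argumentation theory \and Kripke model \and filter}
\end{abstract}

\section{Introduction}\label{sec.int}

A physicist tests whether a process is reversible by running it forward and backward and looking at what has changed. Translations between logical models can be tested in the same way. Epistemic logic describes an agent by the worlds she cannot rule out \cite{Fagin95}, while argumentation theory describes a debate by the attacks among its arguments \cite{Dung95}. If we turn worlds into arguments and then recover worlds from those arguments, how much of the agent's knowledge comes back?

The two fields have been connected in several ways, for instance by treating attack graphs as Kripke frames \cite{Grossi10} and by treating arguments as sets of worlds \cite{Shi17}. Wang and Fujieda \cite{Wang22} define translations in both directions, and their duality theorem answers our question for literals. Provided that the intermediate argument model is nontrivial and that all atoms are true at the current world, each agent knows the same literals there before and after the round trip. Their proof, the only earlier one that we know of, passes through four lemmata and two propositions. Much of its work goes into unfolding the preorder of attack strength, whose definition quantifies over all the arguments that might be attacked.

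In this paper we prove the same theorem, for finite and infinite models alike, after computing that preorder explicitly. One argument is at least as strong as another exactly when it \textit{asserts} every literal that the other asserts. The whole theorem then comes from a single principle: \textit{a filter satisfies every literal asserted by one of its members}. Both statements have familiar relatives. Ordering partial states by what they settle is the refinement order of possibility semantics \cite{Humberstone81}, see \cite[Sect.~2.2]{Holliday21}, and our principle is an analogue of the fact that a generic filter makes true whatever its members force \cite{Kunen80}. Our contribution is to recognize this pattern in the attack relation. No result from these works or from \cite{Wang22} is used in the proof.

Section~\ref{sec.pre} recalls the definitions. Section~\ref{sec.a2l} computes the preorder, and Section~\ref{sec.l2w} derives the principle on filters. Section~\ref{sec.exa} illustrates both on an example in which the round trip creates a new world. Section~\ref{sec.dua} proves the duality theorem. Section~\ref{sec.dis} compares the two proofs and examines the hypotheses, and Section~\ref{sec.con} concludes. The complete proof consists of Lemma~\ref{lem.ord}, Lemma~\ref{lem.fil} and the proof of Theorem~\ref{the.dua}.

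\section{Preliminaries}\label{sec.pre}

The constructions in this section are those of \cite{Wang22}. Let $P$ and $I$ be nonempty sets, of propositions and of agents respectively. None of the sets below is assumed to be finite.

\begin{definition}[Language]
Epistemic formulae are given by
\[
\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\qquad(p\in P,\ i\in I).
\]
A literal is a formula $p$ or $\neg p$ with $p\in P$.
\end{definition}

\begin{definition}[Epistemic Kripke Model]
An epistemic Kripke model $\M=(S,E,F)$ consists of a nonempty set $S$ of worlds, an equivalence relation $E(i)$ on $S$ for each $i\in I$, and a set $F(p)\subseteq S$ for each $p\in P$. Write $[t]_i$ for the $E(i)$-class of $t$. We put $\M,t\vDash p$ iff $t\in F(p)$, read $\neg$ and $\land$ classically, and put $\M,t\vDash\K_i\phi$ iff $\phi$ holds at every world of $[t]_i$.
\end{definition}

From now on, fix such a model $\M$ and a current world $s\in S$.

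\begin{definition}[Generated Argument Kripke Model]\label{def.k2a}
The model $\N_g=(\W,A,G)$ has the following components:
\begin{itemize}
    \item The set $\W$ of arguments consists of all nonempty subsets of $S$.
    \item $(U,V)\in A(p)$ iff some world of $U$ disagrees about $p$ with every world of $V$. We then say that $V$ attacks $U$ with respect to $p$.
    \item $G(i)=\{U\in\W\mid[s]_i\subseteq U\}$ is the set of arguments available to agent $i$.
\end{itemize}
\end{definition}

Note that the attacker is the \textit{second} coordinate. No argument attacks itself, because no world disagrees with itself.

\begin{definition}[Preorder $\leq$]
For $U,V\in\W$, put $U\leq V$ iff $U$ makes every attack that $V$ makes, that is, $(W,V)\in A(p)$ implies $(W,U)\in A(p)$ for all $p\in P$ and $W\in\W$.
\end{definition}

\begin{definition}[Filter and Ultrafilter]
A filter is a nonempty set $\U\subseteq\W$ that is upward closed under $\leq$ and in which any two members have a common lower bound belonging to $\U$. It is proper iff $\U\neq\W$. An ultrafilter is a proper filter that is not strictly included in any filter, proper or not. The model $\N_g$ is nontrivial iff an ultrafilter exists.
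\end{definition}

The way back takes $\{s\}$ as the current argument. Its valuation clause makes sense for an arbitrary filter, and it will be useful to state it in that generality. We say that a filter $\U$ \textit{satisfies} $p$ iff
\begin{equation}\label{equ.val}
\exists U\in\U\ \forall V\in\U\ \bigl(V\leq U\to(V,\{s\})\notin A(p)\bigr),
\end{equation}
and that it satisfies $\neg p$ otherwise.

\begin{definition}[Generated Epistemic Kripke Model]\label{def.a2k}
If $\N_g$ is nontrivial, the model $\M_{gg}=(S',E',F')$ has the following components:
\begin{itemize}
    \item $S'$ is the set of all ultrafilters.
    \item $(\U,\V)\in E'(i)$ iff $\U\cap G(i)=\V\cap G(i)$.
    \item $F'(p)$ is the set of ultrafilters that satisfy $p$.
\end{itemize}
\end{definition}

Finally, for $t\in S$ let $\tau(t)=\{U\in\W\mid\{t\}\leq U\}$. This set is upward closed and has $\{t\}$ as a least element, so it is a filter.

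\section{From Arguments to Literals}\label{sec.a2l}

Say that an argument $U$ \textit{asserts} a literal if the literal is true at every world of $U$, and let $L(U)$ be the set of literals that $U$ asserts. Being nonempty, an argument never asserts both $p$ and $\neg p$.

By Definition~\ref{def.k2a}, $V$ attacks $W$ with respect to $p$ exactly when one of the literals $p,\neg p$ is true everywhere in $V$ and false somewhere in $W$. In symbols,
\begin{equation}\label{equ.att}
(W,V)\in A(p)\iff L(V)\setminus L(W)\text{ contains }p\text{ or }\neg p.
\end{equation}

\begin{lemma}\label{lem.ord}
For any $U,V\in\W$, we have $U\leq V$ iff $L(V)\subseteq L(U)$.
\end{lemma}
\begin{proof}
If $L(V)\subseteq L(U)$, then by \eqref{equ.att} $U$ makes every attack that $V$ makes. Otherwise, by \eqref{equ.att}, $V$ attacks $U$. As $U$ does not attack itself, $U\nleq V$.\qed
\end{proof}

In particular, $U\subseteq V$ implies $U\leq V$, so filters are closed under supersets.

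\section{From Literals to Worlds}\label{sec.l2w}

The next lemma is all that we need to know about the valuation \eqref{equ.val}. It does not require the filter to be maximal, so we shall be able to use it to prove maximality.

\begin{lemma}\label{lem.fil}
Suppose that every $p\in P$ is true at $s$. Then a filter satisfies every literal asserted by one of its members.
\end{lemma}
\begin{proof}
Since $L(\{s\})=P$, \eqref{equ.att} shows that $(V,\{s\})\notin A(p)$ iff $V$ asserts $p$. So \eqref{equ.val} says that for some $U\in\U$, every $V\leq U$ in $\U$ asserts $p$.

Let $W\in\U$. If $W$ asserts $p$, then $U=W$ has this property by Lemma~\ref{lem.ord}. If $W$ asserts $\neg p$, then no $U\in\U$ has it, because a common lower bound $V\in\U$ of $U$ and $W$ asserts $\neg p$ by Lemma~\ref{lem.ord}.\qed
\end{proof}

\section{An Example: Waiting for the Bus}\label{sec.exa}

One might hope to prove the duality by showing that every world of $\M_{gg}$ is a copy $\tau(t)$ of an old world. The following example, on which the proof does not depend, shows why Lemma~\ref{lem.fil} has to cover more than these copies.

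\begin{example}\label{exa.bus}
A passenger knows that her bus will come, but has no idea when. Let $S=\{0,1,2,\dots\}$ be the set of possible delays, with $E(i)=S\times S$ and $s=0$. For $n\geq1$, the proposition $p_n$ says that the delay is less than $n$.

A finite argument $U$ asserts $p_n$ for every $n>\max U$. An infinite argument $U$ asserts exactly the literals $\neg p_n$ with $1\leq n\leq\min U$. By Lemma~\ref{lem.ord}, the set $\U$ of infinite arguments is upward closed and any two of its members are comparable, so it is a proper filter. It contains each tail $\{n,n+1,\dots\}$. By Lemma~\ref{lem.fil}, any filter including $\U$ therefore satisfies every $\neg p_n$, and so has no finite member. Thus $\U$ is an ultrafilter: a world in which the bus never comes.

Since $G(i)=\{S\}$ and every filter contains $S$, the passenger considers $\U$ possible at every world of $\M_{gg}$. Yet no world of $\M$ has the same valuation as $\U$.
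\end{example}

The tails of the natural numbers play a similar role for evidence models, see \cite[Example~2.1]{Shi17}.

\section{Worlds vs. Filters: The Duality}\label{sec.dua}

We now apply Lemma~\ref{lem.fil} to singletons and to the agents' current equivalence classes.

\begin{theorem}[Duality Theorem, Wang and Fujieda \cite{Wang22}]\label{the.dua}
Suppose that $\N_g$ is nontrivial and that every $p\in P$ is true at $s$. Then:
\begin{enumerate}
    \item For every $t\in S$, $\tau(t)$ is an ultrafilter and satisfies the same literals as $t$.
    \item For every epistemic formula $\phi$ whose modalities act only on literals,
    \[
    \M,s\vDash\phi\iff\M_{gg},\tau(s)\vDash\phi.
    \]
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\U$ be any filter including $\tau(t)$, for instance $\tau(t)$ itself. Its member $\{t\}$ asserts $p$ or $\neg p$ for each $p$, so by Lemma~\ref{lem.fil} the literals that $\U$ satisfies are exactly those in $L(\{t\})$. For each $U\in\U$, Lemma~\ref{lem.fil} now gives $L(U)\subseteq L(\{t\})$, which by Lemma~\ref{lem.ord} means $U\in\tau(t)$. Hence $\U=\tau(t)$. Also, $\tau(t)$ is proper: if $\W$ were a filter, it would strictly include every proper filter, and there would be no ultrafilter.

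2. The formula $\phi$ is a Boolean combination of atoms and of formulae $\K_i\ell$ with $\ell$ a literal. Atoms are covered by part~1, so let $\phi=\K_i\ell$ and put $C=[s]_i$. Since $G(i)$ consists of the supersets of $C$, a filter includes $G(i)$ iff it contains $C$. For $t\in C$ the filter $\tau(t)$ contains $C$, as $\{t\}\subseteq C$. In particular $\tau(s)$ includes $G(i)$, so for every $\U\in S'$,
\begin{equation}\label{equ.acc}
(\tau(s),\U)\in E'(i)\iff G(i)\subseteq\U\iff C\in\U.
\end{equation}
If $\M,s\vDash\K_i\ell$, then $C$ asserts $\ell$, so every ultrafilter containing $C$ satisfies $\ell$ by Lemma~\ref{lem.fil}. If not, some $t\in C$ falsifies $\ell$, and by part~1 $\tau(t)$ is an ultrafilter containing $C$ that falsifies $\ell$. By \eqref{equ.acc}, $\M,s\vDash\K_i\ell$ iff $\M_{gg},\tau(s)\vDash\K_i\ell$.\qed
\end{proof}

\section{Further Discussion}\label{sec.dis}

\subsection{Proofs Compared}

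Some ingredients of our proof are already present in \cite[Sect.~6]{Wang22}. Wang and Fujieda use the irreflexivity of attack and common lower bounds in filters, they take the worlds $\tau(t)$ as witnesses, and they observe that an ultrafilter accessible from $\tau(s)$ contains $[s]_i$. The savings are the following.

\begin{itemize}
    \item Their Lemma~1, their Lemma~2 and both cases of their Lemma~4 each return to the definition of $\leq$ and work with a suitably chosen attacked argument. We do this once, in Lemma~\ref{lem.ord}, and afterwards only compare sets of literals.
    \item They analyze the valuation \eqref{equ.val} in two directions for principal ultrafilters (their Lemma~2), and then in two cases for accessible ultrafilters (their Lemma~4). The single implication in our Lemma~\ref{lem.fil} covers all four. In particular, we never have to extract a world of $\M$ from an arbitrary ultrafilter.
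    \item Their proof that $\tau(t)$ is maximal rests on a separate lemma about the minimality of singletons. Here maximality is one more application of Lemma~\ref{lem.fil}.
    \item Their forth and back statements (Lemmata~3 and~4) treat accessibility separately in each direction. Here it is the one membership test \eqref{equ.acc}.
\end{itemize}

\subsection{Hypotheses Revisited}

The hypotheses of Theorem~\ref{the.dua} are exactly those of \cite{Wang22}, and none of them can simply be dropped. Without nontriviality, $\M_{gg}$ has no worlds. Next, $\tau(s)$ satisfies every $p$ whatever the valuation at $s$ may be: take $U=\{s\}$ in \eqref{equ.val}, and note that an argument $V\leq\{s\}$ attacked by $\{s\}$ would attack itself. So the conclusion forces every $p$ to be true at $s$.

Finally, the theorem does not extend to all formulae, as Wang and Fujieda remark, and \eqref{equ.acc} yields a small counterexample. Let $P=\{p,q\}$ and $S=\{s,t,u\}$, with both atoms true at $s$, neither true at $t$, and only $p$ true at $u$. Let $[s]_i=\{s,t\}$. The arguments $\{s\}$ and $\{t\}$ have no common lower bound, so $\W$ is not a filter. This is all that the proof of part~1 needs from nontriviality, so $\tau(s)$ and $\tau(u)$ are ultrafilters. Since $[s]_i$ asserts no literal, it belongs to $\tau(u)$, which is therefore accessible from $\tau(s)$. Hence $\K_i\neg(p\land\neg q)$ is true at $s$ and false at $\tau(s)$.

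\section{Concluding Remarks}\label{sec.con}

We have proved the duality theorem of Wang and Fujieda, under its original assumptions, from two observations: attack strength is measured by asserted literals, and filters satisfy what their members assert. The first observation also explains why the theorem is about literals, since the preorder cannot distinguish two arguments that assert the same ones. For the richer attack relations proposed in \cite[Sect.~7.2]{Wang22}, a natural first step would be to find the set of formulae that takes the place of $L(U)$ in \eqref{equ.att}.

\end{document}
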